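# The Norm of a Prefix Determines How Well an Attention Head Can Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen attention head with a suitable prefix can approximate any continuous function on the hypersphere $S^m$. For Lipschitz targets and precision $\epsilon$, Petrov, Torr and Bibi proved this with keys of norm $O(\epsilon^{-4})$ and $O(\epsilon^{-10-14m-4m^2})$ tokens. Later work lowered the norm to roughly $\epsilon^{-2}$, without a matching lower bound. We determine the optimal error for every Hölder smoothness $s>0$, jointly in the key norm, the value norm and the dimension, up to factors that depend only on $s$. With bounded values, the necessary and sufficient key norm is of order $m^2\epsilon^{-2/s}/(m+\log(1/\epsilon))$. A prefix of length $O_{m,s}(\epsilon^{-m/s})$ attains it, and no prefix of any length does better. We also characterize the pretrained heads that are universal. Each of them has error of exact order $(R\log R)^{-s/2}$ with tokens of norm at most $R$.

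## 1 Introduction

Soft prompting (Lester et al., 2021) and prefix-tuning (Li & Liang, 2021) adapt a transformer by placing learned vectors in front of its input. A prefix draws on two resources: the number of its tokens and their norm. The first sets the cost of inference. The second sets the range of the attention logits, which is limited in practice by normalization layers and numerical precision.

This paper is about the second resource. How large must the tokens be to reach a given precision? Can a longer prefix, or larger values, make up for small keys? How do the answers change with the dimension, and with the pretrained weights?

Wang et al. (2023) established the universality of prompt tuning for specially constructed deep transformers. Petrov et al. (2024) showed that one attention head is enough. Their main theorem approximates a Lipschitz function on $S^m$, $m\ge8$, by a combination of $N$ functions $\exp(\lambda\langle x,y_j\rangle)$ with $y_j\in S^m$, where

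$$\lambda=O(\epsilon^{-4}),\qquad N=O(\epsilon^{-10-14m-4m^2}).\tag{1}$$

It also assumes a uniform bound on the harmonic components of the best polynomial approximants of the target. They transfer this result to a particular softmax head of dimension $3(m+1)$, with keys of norm $\lambda$ and bounded values.

The best bounds we know on the norm concern smoothness $s\le1$. Shi & Liao (2026) build a softmax partition of unity with $O(\epsilon^{-m/s})$ centers and logit scale $O(\epsilon^{-2/s}\log(1/\epsilon))$. Hsu & Lai (2026) prompt any head satisfying a rank condition, using tokens of norm $\epsilon^{-2/s}$ up to logarithmic factors. Both constructions average samples of the target, and both bounds on the norm are upper bounds. In the other direction, Wang et al. (2023) and Meyer et al. (2025) give limits on what bounded prompts can memorize, but these do not determine an approximation rate.

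Our contributions are the following.

1. We find the optimal error of an attention head in terms of its key norm, value norm and dimension, for all $s>0$ and $m\ge2$. The upper and lower bounds differ by a factor depending only on $s$.
2. For Lipschitz targets, we replace (1) by $\lambda=O(\epsilon^{-2}/\log(1/\epsilon))$ and $N=O(\epsilon^{-m})$, with bounded values and no assumption on harmonic components.
3. We show that this $\lambda$ is optimal even if the prefix may have any length, any arrangement of keys and arbitrary logit biases.
4. We give a necessary and sufficient condition for a pretrained head to be universal, and show that all universal heads have the same rate. In the setting of Petrov et al., the smallest possible dimension is $2(m+1)$.

## 2 Background Material

Throughout, $m\ge2$, $d=m+1$, and $S^m$ is the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the uniform norm on $S^m$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on the smoothness $s$.

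### 2.1 Attention Heads

A *pretrained head* of hidden dimension $d_h$ consists of fixed matrices $H,W_V\in\mathbb R^{d_h\times d_h}$, a linear embedding $E:\mathbb R^d\to\mathbb R^{d_h}$ and a linear readout $O:\mathbb R^{d_h}\to\mathbb R^q$. Given a prefix $p_1,\dots,p_N\in\mathbb R^{d_h}$, it maps $x\in S^m$ to

$$u(x)=\frac{\sum_{j}e^{(Ex)^\top Hp_j}\,OW_Vp_j+e^{(Ex)^\top HEx}\,OW_VEx}{\sum_{j}e^{(Ex)^\top Hp_j}+e^{(Ex)^\top HEx}}.\tag{2}$$

A token $p$ acts only through its *key* $E^\top Hp$ and its *value* $OW_Vp$. We first let the keys and values be free and omit the attention of the input to itself. Section 4 returns to (2).

**Definition 1 (Norm-bounded Heads).** The class $\mathcal H_m(\lambda,V)$ consists of all functions

$$h(x)=\frac{\sum_{j=1}^Nw_je^{\langle k_j,x\rangle}v_j}{\sum_{j=1}^Nw_je^{\langle k_j,x\rangle}},\qquad x\in S^m,\tag{3}$$

where $N\ge1$ is arbitrary, $w_j>0$, $k_j\in\mathbb R^d$ with $|k_j|\le\lambda$, and $v_j\in[-V,V]$.

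The weights $w_j$ account for repeated tokens and for additive logit biases. Our lower bound allows them, and our construction does not use them.

### 2.2 Approximation Rates

**Definition 2 (Hölder Functions on the Hypersphere).** For $s>0$, let $r=\lceil s\rceil$ and $\alpha=s-r+1\in(0,1]$. Let $\|f\|_{C^s}$ be the maximum of the quantities $\sup_x\|D^jf(x)\|$, $0\le j<r$, and the $\alpha$-Hölder constant of $D^{r-1}f$. Derivatives are measured in the operator norm of multilinear forms. The class $\mathcal C^s_m$ consists of the restrictions to $S^m$ of functions $f:\mathbb R^d\to\mathbb R$ with $\|f\|_{C^s}\le1$.

By Lipschitz extension, $\mathcal C^1_m$ is exactly the set of functions $S^m\to[-1,1]$ that are 1-Lipschitz in the Euclidean distance. Up to scaling, it contains all targets covered by (1).

**Definition 3 (Optimal Error).**

$$\mathcal E_s(m,\lambda,V)=\sup_{f\in\mathcal C^s_m}\ \inf_{h\in\mathcal H_m(\lambda,V)}\|f-h\|_\infty.$$

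## 3 Optimal Approximation with a Single Attention Head

The optimal error is governed by a single quantity $\Omega$, which plays the role of the degree in polynomial approximation.

**Theorem 1 (Sharp Jackson-type Bound on the Hypersphere).** *Let $s>0$, $m\ge2$, $\lambda\ge1$ and $V\ge2$. Define*

$$L=m+\log(\lambda V),\qquad \Omega=\frac{L}{\log\big(1+\sqrt{L/\lambda}\big)},\qquad \delta=\min\Big\{1,\frac m\Omega\Big\}.\tag{4}$$

*There are constants $c,C>0$, depending only on $s$, such that*

$$c\,\delta^s\ \le\ \mathcal E_s(m,\lambda,V)\ \le\ C\,\delta^s.$$

*The upper bound is attained with $w_j=1$ and $k_j=\lambda y_j$, where $y_1,\dots,y_N\in S^m$ do not depend on the target and $N\le C_{m,s}\,\delta^{-m}$. With the same points, every $f\in\mathcal C_m^s$ is also within $C\delta^s$ of an unnormalized sum $\sum_j\beta_j\exp(\lambda\langle x,y_j\rangle)$.*

The inequalities $t/(1+t)\le\log(1+t)\le t$ give

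$$\sqrt{\lambda L}\le\Omega\le\sqrt{\lambda L}+L.\tag{5}$$

Theorem 1 thus includes the following regimes.

| Regime | Order of the optimal error |
|---|---|
| $\lambda\le m$ and $\log(\lambda V)\le m$ | $1$ |
| $\log(\lambda V)\le m\le\lambda$ | $(m/\lambda)^{s/2}$ |
| $m\le\log(\lambda V)\le\lambda$ | $\big(m^2/(\lambda\log(\lambda V))\big)^{s/2}$ |
| $m,\lambda$ fixed and $V\to\infty$ | $(m\log\log V/\log V)^s$ |

Solving for $\lambda$ gives a statement that can be compared directly with (1).

**Corollary 1 (Optimal Key Norm).** *There is $\epsilon_0(s)>0$ such that, whenever $0<\epsilon<\epsilon_0$ and $2\le V\le\exp(m\epsilon^{-1/s})$,*

$$\inf\{\lambda\ge1:\mathcal E_s(m,\lambda,V)\le\epsilon\}\ \asymp\ \frac{m^2\,\epsilon^{-2/s}}{m+\log(V/\epsilon)}.$$

*A key norm of this order achieves precision $\epsilon$ with $N\le C_{m,s}\,\epsilon^{-m/s}$ tokens.*

*Proof.* Take $\epsilon_0\le1$ and put $u=\epsilon^{-1/s}$, $L_0=m+\log(Vu)$ and $\lambda_0=m^2u^2/L_0$. Then $\lambda_0$ has the claimed order, $L_0\le3mu$, and $mu/3\le\lambda_0\le mu^2$.

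If $\lambda=A\lambda_0$ with $A\ge3$, then $L_0\le L\le2L_0+\log A$. By (5), $\sqrt A\,mu\le\Omega\le C_A\,mu$. For $A=A(s)$ large, Theorem 1 gives the required error and length.

If $1\le\lambda\le a\lambda_0$ with $a\le1$, then $L\le2L_0$. The expression for $\Omega$ in (4) increases in both $L$ and $\lambda$. With $t=L_0/(mu)\le3$, we get

$$\frac{\Omega}{mu}\le\frac{2t}{\log(1+t/\sqrt a)}\le\frac6{\log(1+3/\sqrt a)}.$$

Hence $c\delta^s>\epsilon$ when $a$ and $\epsilon_0$ are small enough in terms of $s$. ∎

We outline the proof of Theorem 1 here. The details are in Appendices B and C.

With evenly spread keys $\lambda y_j$ and values $g(y_j)$, the head approximately computes $K_\lambda g$, the convolution of $g$ with a von Mises–Fisher kernel. Taking $g=f$ blurs the target at scale $\sqrt{m/\lambda}$. We instead choose $g$ so that $K_\lambda g$ is close to $f$, which requires undoing the blur. The main estimate, Lemma B.3, bounds the uniform-norm cost of inverting $K_\lambda$ on polynomials of degree $n\ge m$ by $\exp(O(m+n\log(1+n/\lambda)))$. The part of $f$ lost to the blur is small, so it can be amplified without violating the bound on the values. This is why a logarithm is gained even for $V=2$.

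The lower bound must handle heads that look nothing like a convolution. For instance, $\tanh(\lambda x_1)$ varies at scale $1/\lambda$, which is typically far below $1/\Omega$. Such behavior cannot occur everywhere. The logarithm of the denominator in (3) is convex and $\lambda$-Lipschitz, so its second differences at scale $\rho$ are $O(\lambda\rho^2)$ on average over the sphere. We deduce that, on a typical cap of radius $\sqrt{L/\lambda}$, a polynomial of degree $O(L)$ certifies that the head is positive on most of the set where it exceeds a small margin. We then construct a smooth target, with narrow dips at random locations, for which no such certificate exists.

## 4 Optimal Approximation with an Arbitrary Pretrained Head

In (2), the keys and values are tied together by the linear map

$$M:\mathbb R^{d_h}\to\mathbb R^{m+1}\times\mathbb R^q,\qquad Mp=(E^\top Hp,\ OW_Vp).$$

Hsu & Lai (2026) showed that a rank condition on an analogous map is sufficient for universality. In our setting the rank condition is also necessary, and it determines the rate.

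**Theorem 2 (Classification of Pretrained Heads).** *Fix a pretrained head and $s>0$.*

1. *Suppose that $M$ is surjective. Consider targets $S^m\to\mathbb R^q$ with components in $\mathcal C^s_m$, and prefixes of any length with $\max_j|p_j|\le R$. As $R\to\infty$, the optimal worst-case uniform error of (2) is $\Theta((R\log R)^{-s/2})$. This order is attained with $O((R\log R)^{m/2})$ tokens.*
2. *Suppose that $M$ is not surjective. Then some linear target is at a positive distance from the set of all functions (2), whatever the length and norm of the prefix.*

*Here and in the proof, constants may depend on the head.*

*Proof.* **Upper bound in part 1.** A right inverse of $M$ shows that, for $\lambda=V=cR$, every key of norm $\lambda$ and every value in $[-V,V]^q$ come from a token of norm at most $R$. Apply Theorem 1 to each component of the target. The keys are the same for all components, and $\delta$ has order $(R\log R)^{-1/2}$.

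By (A.3) and (B.4), the prefix contributes at least $ce^\lambda\lambda^{-m/2}$ to the denominator. The input token has a bounded logit and a bounded value. It therefore changes the output by $O(R\lambda^{m/2}e^{-\lambda})$, which is negligible.

**Lower bound in part 1.** We write the input token as a mixture of prefix tokens. Since $|x|=1$, there are $a_0\in\mathbb R$ and a positive definite matrix $\Sigma$ with $(Ex)^\top HEx=\frac12x^\top\Sigma x-a_0$. For $G\sim\mathcal N(0,\Sigma)$,

$$\mathbb E\,e^{\langle G,x\rangle}=e^{x^\top\Sigma x/2},\qquad \mathbb E\big[e^{\langle G,x\rangle}\Sigma^{-1}G\big]=e^{x^\top\Sigma x/2}\,x.$$

Thus the input token acts exactly as a mixture, of total weight $e^{-a_0}$, of tokens with key $G$ and value $OW_VE\Sigma^{-1}G$.

Discarding the part with $|G|>R$ changes the numerator and the denominator of (2) by $O(e^{-cR^2})$. The denominator is bounded below by a positive constant, and the remaining values have norm $O(R)$. So the output changes by $O(Re^{-cR^2})$, uniformly over prefixes. By Riemann sums, each component of the truncated function lies in the uniform closure of $\mathcal H_m(CR,CR)$. The lower bound of Theorem 1 now applies.

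**Part 2.** There is a pair $(a,b)\ne0$ with $\langle a,E^\top Hp\rangle=\langle b,OW_Vp\rangle$ for all $p$. Let $h$ be the function (2) without the terms of the input token, and let $\phi:\mathbb R^d\to\mathbb R$ be the logarithm of its denominator. Then $\langle b,h\rangle=\langle a,\nabla\phi\rangle$.

If $a\neq0$, rescale the pair so that $|a|=1$. Convexity of $\phi$ gives, for every prefix,

$$\langle b,h(a)\rangle\ge\langle b,h(-a)\rangle.\tag{6}$$

If $b=0$, all keys are orthogonal to $a$, so $h(a)=h(-a)$ and we may replace $b$ by any nonzero vector. If $a=0$, then $\langle b,h\rangle\equiv0$ and we may replace $a$ by any unit vector. In every case, (6) holds for a fixed unit vector $a$ and a fixed $b\neq0$.

Let $A=\max_{x\in S^m}|\langle b,OW_VEx\rangle|$. The output $u(x)$ is a convex combination of $h(x)$ and $OW_VEx$. By (6), we cannot have both $\langle b,u(a)\rangle<-A$ and $\langle b,u(-a)\rangle>A$. Hence the target $x\mapsto-(A+1)\langle a,x\rangle\, b/|b|^2$ is at distance at least $1/|b|$ from every $u$. ∎

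**Corollary 2 (Smallest Universal Head).** *A head that is universal for continuous functions $S^m\to\mathbb R^q$ exists if and only if $d_h\ge m+1+q$. In that case, almost every choice of $(E,H,W_V,O)$ is universal.*

*Proof.* Smooth functions are dense, and scaling the target amounts to scaling $O$. So Theorem 2 shows that universality is equivalent to surjectivity of $M$, which requires $d_h\ge m+1+q$. Under this condition, $M$ is surjective when $H=W_V=I$ and $E$ and $O$ use disjoint coordinates. Some maximal minor of $M$ is therefore a nonzero polynomial in the weights. ∎

**Element-wise functions.** Part 1 of Theorem 2 also holds when the same target is applied to each element of an input sequence of fixed length $T$. For the upper bound, each position sees $T$ bounded terms from the input rather than one. For the lower bound, take all inputs equal, which multiplies the weight of the Gaussian mixture by $T$.

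## 5 Discussion and Conclusions

**Comparison with prior work.** The table lists the bounds for fixed $m$ and bounded values.

| | Smoothness | Key norm | Matching lower bound |
|---|---|---|---|
| Petrov et al. (2024) | $s=1$ | $O(\epsilon^{-4})$ | no |
| Shi & Liao (2026) | $s\le1$ | $O(\epsilon^{-2/s}\log(1/\epsilon))$ | no |
| Hsu & Lai (2026) | $s\le1$ | $\tilde O(\epsilon^{-2/s})$ | no |
| Corollary 1 | $s>0$ | $\Theta(\epsilon^{-2/s}/\log(1/\epsilon))$ | yes |

The two 2026 papers cover general manifolds and noisy samples, which we do not.

Several of our tools come from earlier work. The view of a prefixed head as a von Mises–Fisher convolution is due to Petrov et al. (2024). Inverting a zonal kernel on polynomials and then applying quadrature is the method of Mhaskar et al. (1999). The correction by powers of $I-K_\lambda$ is a classical iterated Boolean sum (Micchelli, 1973). The shape of $\Omega$ is that of the optimal degree for approximating the exponential on an interval (Aggarwal & Alman, 2022). Lower bounds on approximation through combinatorial dimensions appear in Maiorov & Ratsaby (1999), and the replacement of a norm by a polynomial follows Barvinok (2003). The main new steps are the inversion bound that is uniform in $m$ and $\lambda$ (Lemma B.3) and the local polynomial certificate (Lemma C.2).

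**Other resources are poor substitutes for key norm.** Once the prefix has $C_{m,s}\delta^{-m}$ tokens, further tokens improve the worst-case error by at most a constant factor. Values help only through $\log V$, and they do not affect the order of the error until $V$ is exponential in $m$. A fixed number of parallel heads does not change the order either: over a common denominator, a sum of $n$ functions from $\mathcal H_m(\lambda,V)$ belongs to $\mathcal H_m(n\lambda,nV)$.

**Limitations.** The results concern one attention layer and worst-case targets. They do not bound what several prefixed layers can do. The error bounds in Theorem 1 are uniform in $m$, but the constant in the length bound is not. We also do not claim that the length is exactly optimal.

## Impact Statement

This work is theoretical. It quantifies how a bound on token norms restricts the behavior that a prefix can induce in one attention head. It should not be read as a safety guarantee for deep models.

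## A Background on Polynomials and Kernels on the Sphere

Let $\sigma$ be the uniform probability measure on $S^m$, and let $\mathbb P_n$ be the space of restrictions to $S^m$ of polynomials of degree at most $n$. We use the standard bounds (Dai & Xu, 2013, Chapter 1)

$$\dim\mathbb P_n\le2\binom{n+m}m,\qquad \|g\|_\infty\le(\dim\mathbb P_n)^{1/2}\|g\|_{L^2(\sigma)}\quad(g\in\mathbb P_n).\tag{A.1}$$

For fixed $x\in S^m$ and $y\sim\sigma$, the variable $W=1-\langle x,y\rangle=|x-y|^2/2$ has density proportional to $w^{m/2-1}b(w)$, where

$$b(w)=(1-w/2)^{m/2-1}\ \text{ for }0\le w<2,\qquad b(w)=0\ \text{ for }w\ge2.$$

Since $m\ge2$, the function $b$ is nonincreasing.

Let $\omega(\rho)$ be the measure of $\mathrm{Cap}(x,\rho)=\{y\in S^m:|x-y|\le\rho\}$. We bound $\omega(t)$ from above using $b\le1$. We bound $\omega(\rho)$ from below by integrating over $w\le\rho^2/4$, where $b\ge2^{-m/2}$. This gives

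$$\omega(t)/\omega(\rho)\le(2t/\rho)^m\qquad(0<t,\rho\le2).\tag{A.2}$$

**Definition A.1 (von Mises–Fisher Convolution).**

$$K_\lambda g(x)=\frac1{\kappa_\lambda}\int e^{\lambda\langle x,y\rangle}g(y)\,d\sigma(y),\qquad \kappa_\lambda=\int e^{\lambda\langle x,y\rangle}d\sigma(y).$$

This operator is a contraction in the uniform norm. Restricting the second integral to $\mathrm{Cap}(x,\lambda^{-1/2})$ and using (A.2) with $t=2$ gives

$$e^\lambda/\kappa_\lambda\le2(4\sqrt\lambda)^m.\tag{A.3}$$

Define $\psi(t)=t\log(1+t/\lambda)$. It is increasing, and $\psi(At)\ge A\psi(t)$ for $A\ge1$. With $u=\sqrt{L/\lambda}$, inequality (5) gives $1+u\le1+\Omega/\lambda\le(1+u)^2$. From this, (5) and $\lambda\le e^L$, we obtain

$$L\le\psi(\Omega)\le2L,\qquad 1/\delta\le\Omega\le e^{2L}.\tag{A.4}$$

By the Funk–Hecke formula, $K_\lambda$ multiplies spherical harmonics of degree $k$ by $a_k=I_{\nu+k}(\lambda)/I_\nu(\lambda)>0$. Here $\nu=(m-1)/2$ and $I_\mu$ is the modified Bessel function. For $\mu\ge0$ we have $I_\mu=I_{\mu+2}+2(\mu+1)I_{\mu+1}/\lambda$ and $I_{\mu+2}\le I_{\mu+1}$. Therefore

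$$1/a_k\le(1+3n/\lambda)^n\le e^{3\psi(n)}\qquad(k\le n,\ n\ge m).\tag{A.5}$$

**Lemma A.1 (Approximating the Exponential).** *For each integer $t\ge1$ there is a polynomial $e_t$ of degree at most $t$ such that $|e^{\lambda u}-e_t(u)|\le8\lambda e^{\lambda-\psi(t)/2}$ for $u\in[-1,1]$.*

*Proof.* By a shift of contour, the $k$-th Fourier coefficient of $e^{\lambda\cos\theta}$ is at most $e^{\lambda\cosh y-ky}$ in modulus, for every $y\geq 0$. For $y=\log(1+k/\lambda)$,

$$\lambda(\cosh y-1)=\frac{k^2}{2(\lambda+k)}\le\frac{ky}2.$$

So the $k$-th Chebyshev coefficient of $e^{\lambda u}$ is at most $2e^{\lambda-\psi(k)/2}$. With $\ell=\log(1+t/\lambda)\ge1/(2\lambda)$, the coefficients with $k>t$ sum to at most $2e^\lambda\sum_{k>t}e^{-k\ell/2}\le(4/\ell)e^{\lambda-t\ell/2}$. ∎

We also use two published results.

- **Spherical designs** (Bondarenko et al., 2013). For every integer $t\ge1$ there are $N\le C_mt^m$ points $y_j\in S^m$ such that $\frac1N\sum_jP(y_j)=\int P\,d\sigma$ for all $P\in\mathbb P_t$.
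- **The Vapnik–Chervonenkis inequality** (Vershynin, 2018, Section 8.3). Consider $n$ independent samples from a probability measure and a class of sets of VC dimension $v\ge1$. The expected supremum of the difference between empirical and true measure is at most an absolute constant times $\sqrt{v/n}$. We apply this to the sets $\{P>0\}$, $P\in\mathbb P_J$, whose VC dimension is at most $\dim\mathbb P_J$.

## B A Jackson-type Bound with Bounded Keys and Values

We first approximate $f$ by a polynomial. We then find a bounded polynomial whose convolution is close to $f$, and finally replace the convolution by a finite sum. Throughout, $f\in\mathcal C^s_m$ is identified with an extension as in Definition 2. We write

$$K=K_\lambda,\qquad \tau=\sqrt{m/\lambda},\qquad s_0=\min\{s,1\}.$$

For Lipschitz functions, the first lemma goes back to Newman & Shapiro (1964).

**Lemma B.1 (Polynomial Approximation).** *For every $n\ge1$ there is $P\in\mathbb P_n$ with $\|f-P\|_\infty\le C(m/n)^s$.*

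*Proof.* Fix a Schwartz probability density on $\mathbb R$ whose characteristic function is supported in $[-1,1]$. Let $Y_0\in\mathbb R^d$ have independent coordinates with this density, and put $Y=(6\sqrt d/n)Y_0$. Since $\mathbb E|Y_0|^{2r}\le Cd^r$, we have $\mathbb E|Y|^s\le C(m/n)^s$. Define

$$f_*(x)=\sum_{j=1}^r(-1)^{j-1}\binom rj\,\mathbb Ef(x+jY).$$

Up to sign, $f-f_*$ is the expectation of the $r$-th difference of $f$ with step $Y$. That difference is at most $|Y|^s$ in modulus, so $|f-f_*|\le C(m/n)^s$.

The function $f_*$ is bounded by $2^r$ on $\mathbb R^d$, and its spectrum lies in the ball of radius $n/6$. By Bernstein's inequality, its $n$-th derivative in any unit direction is at most $2^r(n/6)^n$. Its Taylor polynomial of degree $n-1$ at the origin therefore has error at most $2^r(e/6)^n\le Cn^{-s}$ on $S^m$. ∎

**Lemma B.2 (Error of the Convolution).** *We have $\|(I-K)f\|_\infty\le C\tau^{s_0}$ and $\|(I-K)^rf\|_\infty\le C\tau^s$.*

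*Proof.* We first construct a random orthogonal matrix $U$ such that, for all continuous $g$ and all $x\in S^m$,

$$Kg(x)=\mathbb E\,g(Ux),\qquad \mathbb E\|U-I\|^2\le d/\lambda.\tag{B.1}$$

Under the probability measure that defines $Kg(x)$, the variable $W$ has density proportional to $w^{m/2-1}\beta(w)$, where $\beta(w)=e^{-\lambda w}b(w)$. This is a Gamma density reweighted by the nonincreasing function $b$, so $\mathbb EW\le m/(2\lambda)$.

Take the matrix that rotates $\lfloor d/2\rfloor$ orthogonal coordinate planes by a common random angle $\theta$. Let $U$ be its conjugate by an independent Haar orthogonal matrix, and put $W'=1-\cos\theta$. Then $\|U-I\|^2=2W'$. The law of $Ux$ is invariant under the stabilizer of $x$, so it suffices to give $1-\langle Ux,x\rangle$ the law of $W$.

If $d$ is even, then $1-\langle Ux,x\rangle=W'$, and we let $W'$ have the law of $W$.

If $d$ is odd, then $1-\langle Ux,x\rangle=W'\zeta$, with $\zeta\sim\mathrm{Beta}(m/2,1/2)$ independent of $W'$. Given $W'=u$, this product has density

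$$c_m\,u^{-(m-1)/2}\,w^{m/2-1}(u-w)^{-1/2},\qquad 0<w<u.$$

The nonincreasing function $\beta$ is a mixture of indicators of intervals $[0,a)$ with $a\le2$. Since $\int_w^a(u-w)^{-1/2}(a-u)^{-1/2}du=\pi$, there is a finite positive measure $\mu$ on $(0,2)$ with $\beta(w)=\int_{u>w}(u-w)^{-1/2}d\mu(u)$. Give $W'$ the law proportional to $u^{(m-1)/2}d\mu(u)$. Then $W'\zeta$ has the law of $W$, and $\mathbb EW'=(d/m)\,\mathbb EW$. This proves (B.1).

Formula (B.1) extends $K$ to functions on the closed unit ball. With $U_t=I+t(U-I)$, which has norm at most 1 for $t\in[0,1]$,

$$g(Ux)-g(x)=\int_0^1Dg(U_tx)[(U-I)x]\,dt.$$

For $s'>1$, the product rule now gives $\|(I-K)g\|_{C^{s'-1}}\le C_{s'}\tau\|g\|_{C^{s'}}$ on the ball. For $s'\le1$ we have directly

$$\|(I-K)g\|_\infty\le\mathbb E\|U-I\|^{s'}\,\|g\|_{C^{s'}}\le2\tau^{s'}\|g\|_{C^{s'}}.$$

The last bound with $s'=s_0$ proves the first claim. For the second, use the bound for $s'>1$ a total of $r-1$ times, and then the last bound with $s'=\alpha$. ∎

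Next we invert $K$ on polynomials. Using only (A.1) and (A.5) would lose a factor of about $(n/m)^{m/2}$, which is too much when $V$ is bounded. We avoid this loss by extrapolating in the temperature $1/\lambda$.

**Lemma B.3 (Inverting the Convolution).** *There is an absolute constant $C_0$ such that, for all $n\ge m$ and $g\in\mathbb P_n$,*

$$\|g\|_\infty\le e^{C_0(m+\psi(n))}\|Kg\|_\infty.$$

*Proof.* Put $A=288e^3$, $J=m+\lceil An^2/\lambda\rceil$ and $\rho=AJ/\lambda$.

Suppose first that $\rho>1$. Then $\lambda<2An+A^2n^2/\lambda$, so $\lambda<3An$ and $\psi(n)\ge n\log(1+1/(3A))$. By (A.1) and (A.5), $\|g\|_\infty\le2^{n+1}e^{3\psi(n)}\|Kg\|_\infty$, which suffices.

Now suppose that $\rho\le1$. Then $n\le\lambda$, so $n^2/\lambda\le2\psi(n)$ and $J\le m+1+2A\psi(n)$. Normalize $g$ so that $\|g\|_\infty=g(x_0)=1$, and let $\eta=\|Kg\|_\infty$. It is enough to prove that $\eta\ge6^{-J}/2$.

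*Step 1: higher temperatures.* The functions $u_\pm(z)=\int e^{\langle z,y\rangle}(\eta\pm g(y))\,d\sigma(y)$ satisfy $\Delta u_\pm=u_\pm$ on $\mathbb R^d$ and are nonnegative on $|z|=\lambda$. The equation rules out a negative interior minimum, so they are nonnegative on $|z|\le\lambda$. Thus $\|K_\mu g\|_\infty\le\eta$ for all $0<\mu\le\lambda$.

Let $G(u)$ be the mean of $g$ over $\{y\in S^m:\langle x_0,y\rangle=u\}$. This is a polynomial of degree at most $n$, with $G(1)=1$ and $|G|\le1$ on $[-1,1]$. Let $\Gamma$ be a Gamma variable of shape $m/2$ and scale 1, and define

$$F(w)=G(1-w)\,b(w),\qquad \Phi(t)=\mathbb EF(t\Gamma).$$

Then $\Phi(t)=K_{1/t}g(x_0)\cdot\mathbb E\,b(t\Gamma)$, and so

$$|\Phi(t)|\le\eta\qquad\text{for }t\ge1/\lambda.\tag{B.2}$$

*Step 2: $\Phi$ is close to a polynomial.* The function $F$ extends holomorphically from $[0,2)$ to the disc $|w|<2$. For $|w|\le1$ we can write $1-w=\cos\theta$ with $|\theta|\le2\arcsin\sqrt{|w|/2}\le2\sqrt{|w|}$. The growth bound for trigonometric polynomials gives $|G(\cos\theta)|\le e^{n|\operatorname{Im}\theta|}$. Since $n^2\rho\le J^2$ and $m\le J$,

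$$|F(w)|\le e^{2n\sqrt\rho}(3/2)^{m/2}\le e^{3J}\qquad(|w|\le\rho).$$

Let $F_0$ be the Taylor polynomial of $F$ at 0 of degree $J-1$. By Cauchy's estimates, the $i$-th Taylor coefficient is at most $e^{3J}\rho^{-i}$ in modulus. We claim that

$$|F(w)-F_0(w)|\le3e^{3J}(2w/\rho)^J\qquad\text{for all }w\ge0.$$

For $w\le\rho/2$, this follows by summing the tail of the series. For $w\ge\rho/2$, it follows from $|F(w)|\le1$ and $|F_0(w)|\le2e^{3J}(2w/\rho)^J$.

The function $\Phi_0(t)=\mathbb EF_0(t\Gamma)$ is a polynomial of degree less than $J$, with $\Phi_0(0)=1$. As $\mathbb E\Gamma^J\le(2J)^J$, we obtain

$$|\Phi(t)-\Phi_0(t)|\le3(8e^3/A)^J=3\cdot36^{-J}\qquad(0\le t\le2/\lambda).\tag{B.3}$$

*Step 3: extrapolation to zero.* By the extremal property of Chebyshev polynomials, $|\Phi_0(0)|\le6^J\max_{[1/\lambda,\,2/\lambda]}|\Phi_0|$. With (B.2) and (B.3), this gives $1\le6^J\eta+3\cdot6^{-J}$. Hence $\eta\ge6^{-J}/2$. ∎

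**Lemma B.4 (Choosing the Values).** *There is $\delta_0=\delta_0(s)\in(0,1)$ with the following property. If $\delta\le\delta_0$, there is a polynomial $g$ of degree at most $\Omega$ with $\|g\|_\infty\le V$ and $\|f-Kg\|_\infty\le C\delta^s$.*

*Proof.* Let $B=8(3C_0+1)/s_0$ and $n=\lfloor\Omega/B\rfloor$, and require $\delta_0\le1/(2B)$. The constants $C$ below do not depend on $\delta_0$. We have $\Omega\ge2Bm$, so $n\ge\Omega/(2B)\ge m$. By (A.4), $\psi(n)\le2L/B$. Lemma B.1 gives $P\in\mathbb P_n$ with $\|f-P\|_\infty\le C\delta^s$.

*Case $L\le Bm$.* By (5), $\Omega\le\sqrt{B\lambda m}+\Omega/2$, and so $\tau\le2\sqrt B\,\delta$. Take $g=\sum_{j=0}^{r-1}(I-K)^jP\in\mathbb P_n$. Then $Kg=P-(I-K)^rP$, and Lemma B.2 gives

$$\|f-Kg\|_\infty\le C(\delta^s+\tau^s)\le C\delta^s,\qquad \|g\|_\infty\le1+C\delta^{s_0}.$$

The last quantity is at most 2 when $\delta_0$ is small.

*Case $L>Bm$.* Here $L\le2\log(\lambda V)$. Let $g\in\mathbb P_n$ solve $Kg=P$. Since $\delta\le\min\{1,\tau\}$, Lemma B.2 gives $\|P-KP\|_\infty\le C\tau^{s_0}$. Also $K(g-P)=P-KP$. Using Lemma B.3 and $m^{s_0/2}\le e^m\le e^{L/B}$, we get

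$$\|g-f\|_\infty\le Ce^{3C_0L/B}\tau^{s_0}\le Ce^{s_0L/8}\lambda^{-s_0/2}\le CV(\lambda V)^{-s_0/4}.$$

By (A.4), $1/\delta_0\le e^{2L}\le(\lambda V)^4$. So the right-hand side is at most $V/2$ when $\delta_0$ is small, and then $\|g\|_\infty\le1+V/2\le V$. ∎

**Proof of the upper bound in Theorem 1.** If $\delta>\delta_0$, a single token with value 0 suffices. Otherwise, take $g$ from Lemma B.4.

Let $t=\lceil A\Omega\rceil$, where $A=A(m,s)\ge1$ is chosen below. Let $y_1,\dots,y_N$ be a spherical design of degree $2t$, with $N\le C_m(2t)^m\le C_{m,s}\delta^{-m}$. For $u\in\{1,g\}$, the design integrates $y\mapsto e_t(\langle x,y\rangle)u(y)$ exactly. Lemma A.1 therefore gives, for all $x\in S^m$,

$$\Big|\frac1{N\kappa_\lambda}\sum_je^{\lambda\langle x,y_j\rangle}u(y_j)-Ku(x)\Big|\le\eta\|u\|_\infty,\qquad \eta=\frac{16\lambda e^{\lambda}}{\kappa_\lambda}e^{-\psi(t)/2}.\tag{B.4}$$

By (A.3) and (A.4), $\log\eta\le CmL-AL/2$ and $\log(2V/\delta^s)\le CL$. Choose $A$ so that $\eta\le\delta^s/(2V)\le1/4$.

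For $u=g$, inequality (B.4) gives the required unnormalized sum. The head with $w_j=1$, $k_j=\lambda y_j$ and $v_j=g(y_j)$ is the ratio of the sums for $u=g$ and $u=1$. It differs from $Kg$ by at most $2\eta V/(1-\eta)\le2\delta^s$, and hence from $f$ by at most $C\delta^s$. ∎

## C A Matching Lower Bound for Prefixes of Any Length

For a radius $\rho\in(0,2]$, let $\sigma_x$ be the uniform probability measure on $\mathrm{Cap}(x,\rho)$. The first lemma constructs a target that is mostly positive, but has dips that no low-degree polynomial can avoid.

**Lemma C.1 (A Hard Target).** *There is $c_*=c_*(s)\in(0,1)$ with the following property. Let $J\ge m$ be an integer, let $\rho\in(0,2]$, and put $\gamma=c_*(\rho m/J)^s$. Then there are $f\in\mathcal C_m^s$ and $\mathcal G\subseteq S^m$, with $\sigma(\mathcal G)\ge3/4$, such that for every $x\in\mathcal G$:*

1. *$\sigma_x(f=2\gamma)\ge3/4$;*
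2. *every $P\in\mathbb P_J$ with $\sigma_x(P>0)\ge1/2$ is positive at some point of $S^m$ where $f=-2\gamma$.*

*Proof.* Let $\mu=C_1\dim\mathbb P_J$ and $\ell=c_1\rho m/J$, with absolute constants $C_1$ and $c_1\le1/2$ to be chosen. Let $X$ be a Poisson process on $S^m$ with intensity $\mu\sigma/\omega(\rho)$. Obtain $X'$ by deleting each point that has another point of $X$ within distance $\ell$.

By (A.1) and (A.2), the expected number of points of $X$ in a cap of radius $\ell$ is

$$\eta=\frac{\mu\,\omega(\ell)}{\omega(\rho)}\le2C_1\Big(\frac{2eJ}m\Big)^m\Big(\frac{2\ell}\rho\Big)^m=2C_1(4ec_1)^m.$$

Fix $x$ and consider three events.

- The set $\mathrm{Cap}(x,\rho)$ contains at least $\mu/2$ points of $X$, and each set $\{P>0\}$ with $P\in\mathbb P_J$ and $\sigma_x(P>0)\ge1/2$ contains at least a quarter of them. The number of points is Poisson with mean $\mu$, and given this number they are independent with law $\sigma_x$. By the Chebyshev, Vapnik–Chervonenkis and Markov inequalities, this event fails with probability at most $1/12$ when $C_1$ is large.
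- Fewer than $\mu/8$ points in $\mathrm{Cap}(x,\rho)$ are deleted. The expected number deleted is $\mu(1-e^{-\eta})\le\mu\eta$, so this fails with probability at most $8\eta$.
- The $\ell$-neighborhood of $X$ has $\sigma_x$-measure at most $1/4$. Its expected measure is at most $\eta$, so this fails with probability at most $4\eta$.

Choose $c_1$ so that $\eta\le1/72$ for all $m\ge2$. The three events then hold together with probability at least $3/4$. By Fubini's theorem, there is a realization of $X$ for which they hold on a set $\mathcal G$ of points $x$ with $\sigma(\mathcal G)\ge3/4$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. Define

$$f(y)=2\gamma-4\gamma\sum_{\xi\in X'}\chi\big(|y-\xi|^2/\ell^2\big),\qquad y\in\mathbb R^d.$$

The summands have disjoint supports, so $\|D^jf\|\le C_j\gamma\ell^{-j}$, with $C_j$ independent of the dimension. Interpolating between $j=r-1$ and $j=r$, and using $\ell\le1$, gives $\|f\|_{C^s}\le C\gamma\ell^{-s}$. This is at most 1 when $c_*$ is small.

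The third event gives property 1. The first two show that $\{P>0\}$ contains a point of $X'$, where $f=-2\gamma$. This is property 2. ∎

The second lemma holds for every head, whatever its number of tokens.

**Lemma C.2 (A Local Polynomial Certificate).** *Let $h\in\mathcal H_m(\lambda,V)$, $\rho\in(0,2]$ and $\gamma>0$. Let $J$ be an even integer with*

$$J\ge3000\Lambda,\qquad \Lambda=\max\{m,\ \lambda\rho^2,\ \log(V/\gamma)\}.$$

*For all $x$ in a set of $\sigma$-measure at least $1/2$, there are $P\in\mathbb P_J$ and a set $\mathcal Y\subseteq\mathrm{Cap}(x,\rho)$, with $\sigma_x(\mathcal Y)\ge3/4$, such that:*

1. *if $y\in S^m$ and $P(y)>0$, then $h(y)>0$;*
2. *if $y\in\mathcal Y$ and $h(y)\ge\gamma$, then $P(y)>0$.*

*Proof.* *Step 1: the denominator is usually flat.* The function $\phi(y)=\log\sum_jw_je^{\langle k_j,y\rangle}$ is convex and $\lambda$-Lipschitz on $\mathbb R^d$. Draw $x\sim\sigma$ and then $y\sim\sigma_x$, and put $z=y-x$. Define

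$$\Theta=\phi(x+16z)+\phi(x-16z)-2\phi(x)\ge0.$$

For $t=\pm16$ we have $|x+tz|^2=1+t(t-1)|z|^2$, so

$$1\le|x+tz|\le1+t(t-1)\rho^2/2.$$

By rotation invariance, $(x+tz)/|x+tz|$ has law $\sigma$. Hence $\mathbb E\phi(x+tz)\le\mathbb E\phi(x)+\lambda t(t-1)\rho^2/2$, and $\mathbb E\Theta\le256\lambda\rho^2\le256\Lambda$.

Markov's inequality gives $\Pr(\Theta>2048\Lambda)\le1/8$. So, for a set of $x$ of measure at least $1/2$, the set $\mathcal Y=\{y\in\mathrm{Cap}(x,\rho):\Theta\le2048\Lambda\}$ has $\sigma_x(\mathcal Y)\ge3/4$. Fix such an $x$.

*Step 2: a norm adapted to the keys.* Let $\pi_j=w_je^{\langle k_j,x\rangle-\phi(x)}$ be the attention weights at $x$, and let $\xi_j=k_j-\sum_i\pi_ik_i$. For $z\in\mathbb R^d$, define

$$F(z)=\sum_j\pi_jv_je^{\langle\xi_j,z\rangle},\qquad Z(z)=\sum_j\pi_je^{\langle\xi_j,z\rangle}.$$

Jensen's inequality gives $Z\ge1$. For $y\in S^m$ and $z=y-x$, we have $h(y)=F(z)/Z(z)$ and $Z(16z)Z(-16z)=e^\Theta$.

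Let $A=2e^{2048\Lambda}$ and

$$\mathcal B=\Big\{z\in\mathbb R^d:\ |z|\le32,\ \ \sum_j\pi_je^{|\langle\xi_j,z\rangle|}\le A\Big\}.$$

This is a compact, convex, symmetric neighborhood of the origin, so it is the unit ball of a norm $\|\cdot\|_{\mathcal B}$. If $y\in\mathcal Y$, then $Z(16z)+Z(-16z)\le2e^\Theta\le A$. Therefore

$$\|y-x\|_{\mathcal B}\le1/16\qquad(y\in\mathcal Y).\tag{C.1}$$

Let $F_i$ be the homogeneous part of degree $i$ in the Taylor series of $F$, and let $F_{<J}=\sum_{i<J}F_i$. When $\|z\|_{\mathcal B}=1$, we have $\sum_i|F_i(z)|\le VA$. By homogeneity,

$$\begin{aligned}|F(z)-F_{<J}(z)|&\le VA\|z\|_{\mathcal B}^J&&\text{if }\|z\|_{\mathcal B}\le1,\\ |F_{<J}(z)|&\le VA\|z\|_{\mathcal B}^J&&\text{if }\|z\|_{\mathcal B}\ge1.\end{aligned}\tag{C.2}$$

*Step 3: replacing the norm by a polynomial.* Let $\zeta$ be uniform in the polar body $\mathcal B^\circ$, and put $Q(z)=8^J\,\mathbb E\langle\zeta,z\rangle^J$. This polynomial of degree $J$ satisfies

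$$\|z\|_{\mathcal B}^J\le Q(z)\le8^J\|z\|_{\mathcal B}^J.\tag{C.3}$$

The upper bound is immediate. For the lower bound, choose $\zeta_0\in\mathcal B^\circ$ with $\langle\zeta_0,z\rangle=\|z\|_{\mathcal B}$. The set $\frac34\zeta_0+\frac14\mathcal B^\circ$ lies in $\mathcal B^\circ$ and has relative volume $4^{-d}\ge4^{-J}$. On this set, $\langle\zeta,z\rangle\ge\frac12\|z\|_{\mathcal B}$. Since $J$ is even, (C.3) follows.

*Step 4: the certificate.* With $z=y-x$, define

$$P(y)=F_{<J}(z)-VA\,Q(z).$$

By (C.2) and (C.3), $P(y)\le0$ when $\|z\|_{\mathcal B}\ge1$, and $P(y)\le F(z)$ when $\|z\|_{\mathcal B}\le1$. This proves property 1.

If $y\in\mathcal Y$ and $h(y)\ge\gamma$, then $F(z)\ge\gamma$. By (C.1)–(C.3), $P(y)\ge\gamma-2VA\,2^{-J}$. This is positive, because $2VA/\gamma\le4e^{2049\Lambda}<2^{3000\Lambda}\le2^J$. This proves property 2. ∎

**Proof of the lower bound in Theorem 1.** In each of two cases, we choose $\rho$ and $J$ in terms of a large constant $B=B(s)\ge1$, and take $f$, $\gamma$ and $\mathcal G$ from Lemma C.1. We show that $\gamma\ge c\delta^s$ and that no $h\in\mathcal H_m(\lambda,V)$ satisfies $\|f-h\|_\infty\le\gamma$. Suppose that such an $h$ exists. Then

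$$h\ge\gamma\ \text{ on }\{f=2\gamma\},\qquad h\le-\gamma\ \text{ on }\{f=-2\gamma\}.\tag{C.4}$$

*Case $L\le\lambda$.* Take $\rho=\sqrt{L/\lambda}$ and $J=2\lceil BL\rceil$. We have $m\le L$ and $\lambda\rho^2=L$. Since $\log V\le L$ and $\log\lambda\le L$, we also have

$$\log(V/\gamma)\le C(L+\log B),\tag{C.5}$$

with $C$ independent of $B$. Hence Lemma C.2 applies when $B$ is large. For this $B$, inequality (5) gives $\gamma\ge c(m/\sqrt{\lambda L})^s\ge c\delta^s$.

The set of points $x$ in Lemma C.2 has measure at least $1/2$, so it meets $\mathcal G$. Fix a common point, with its polynomial $P$ and set $\mathcal Y$. By (C.4) and Lemma C.2(2), $P$ is positive on $\mathcal Y\cap\{f=2\gamma\}$, which has $\sigma_x$-measure at least $1/2$. By Lemma C.1(2), $P$ is then positive at a point where $f=-2\gamma$. By Lemma C.2(1), $h$ is positive at that point. This contradicts (C.4).

*Case $L>\lambda$.* Take $\rho=2$, so that $\sigma_x=\sigma$, and take $J=m+\lceil B\Omega\rceil$. Here $\Omega\le2L$, so (C.5) holds again. Also $\psi(J)\ge BL$ by (A.4).

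Normalize the weights so that $\sum_jw_j=1$. The denominator $Z_h$ of (3) is then at least $e^{-\lambda}$ on $S^m$. Define

$$P(y)=\sum_jw_jv_j\,e_J(\langle k_j,y\rangle/\lambda)\in\mathbb P_J.$$

By Lemma A.1, (C.5) and $\lambda<L$, for $B$ large we have

$$|P-Z_hh|\le8\lambda Ve^{\lambda-BL/2}<\gamma e^{-\lambda}\le\gamma Z_h\qquad\text{on }S^m.$$

By (C.4), $P$ is positive on $\{f=2\gamma\}$ and negative on $\{f=-2\gamma\}$. This contradicts Lemma C.1. Finally, for this $B$ we have $J\le C\max\{m,\Omega\}$, so $\gamma\ge c\delta^s$. ∎
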